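# Identifiable specializations under switching of parameter values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ovchinnikov, Pillay, Pogudin, and Scanlon showed that every rational ODE model becomes locally input-output identifiable after a suitable specialization of its parameters. The new model may cease to be equivalent to the old one if the parameter values change during an experiment. We determine which non-identifiability survives when the whole parameter vector is switched, at known times, among $N$ unknown generic values. The birational transformations of the observable states that preserve the family of equations form a linear algebraic group $G$. For large $N$, the input-output identifiable functions are exactly the $G$-invariant functions of the coefficients of the observable part of the model. For a locally observable model with $\delta$ non-identifiable degrees of freedom, $\delta+2$ values suffice, and this is sharp. If the model is linear in its parameters and $N$ is large, the least ambiguity of an identifiable specialization depends only on $G$, and a globally identifiable specialization exists if and only if $G$ is special in the sense of Serre. Every linear algebraic group occurs. We also describe $G$ for a class of polynomial models with independent coefficients.

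## 1. Introduction

### 1.1. Motivation

Consider a model

$$\Sigma(\alpha):\qquad x'=f(x,\alpha,u),\qquad y=g(x,\alpha,u), \tag{1}$$

with $n\geqslant1$ states $x$, $\ell$ parameters $\alpha$, inputs $u$, and outputs $y$, where $f$ and $g$ are rational over $\mathbb C$. By [1, Theorem 1], one can replace $\alpha$ by a locally input-output identifiable (IO-identifiable) tuple $\widetilde\alpha$ without changing the IO-equations. If the model is locally observable, the old and new states are related by an algebraic transformation.

This transformation depends on $\alpha$. Suppose that a change of temperature or a treatment moves the parameters to new unknown values in the middle of an experiment. The state is carried over, so a single transformation must now serve several parameter values. Which of the discarded parameters become visible? What is the structure of those that stay hidden, and when can they be removed so as to leave a globally identifiable model of the same shape?

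### 1.2. Switching as an input-output model

For $N$ parameter vectors, called *regimes*, put

$$\Sigma_N(a_1,\dots,a_N):\qquad x'=\sum_{i=1}^N v_if(x,a_i,u),\qquad y=\sum_{i=1}^N v_ig(x,a_i,u), \tag{2}$$

where $v_1,\dots,v_N$ are new inputs. Taking $v$ to be the $i$-th unit vector turns on the $i$-th regime. Thus the switching signal is known and the $a_i$ are not. System (2) is again of the form (1), so the definitions and the theorem of [1] apply to it. As in [1], identifiability means generic IO-identifiability, which allows repeated experiments.

### 1.3. Prior work

Two examples in [1, Sections 4.1 and 4.2] show that a specialization need not achieve global identifiability. The procedures of [3, 4] seek it by changing the shape of the model.

That equivalent minimal systems are isomorphic is classical; see [5] for rational systems and [6] for its use in the identifiability of linear switched systems. Observation fields with rational dependence on the inputs are treated in [7]. These results compare two given systems. They do not say whether the isomorphism respects the other members of a parametric family.

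The Lie symmetry approach [9, 10] describes locally identifiable functions as invariants of transformations of states and parameters. There the transformation of the states may depend on the parameters, so the symmetries need not form a finite-dimensional group, and the conclusions are local. Scaling symmetries [11] do form an algebraic group, but they can miss some non-identifiability.

Variation of the dynamics is known to help identification. See [12] for known forcing functions and [13, 14] for latent-variable models. In particular, [13] expresses non-identifiability through maps that turn the true mechanisms into other admissible ones.

### 1.4. Our contribution

For every model (1), we prove that the non-identifiability of the observable part under sufficiently many regimes is the action of one linear algebraic group $G$ (Theorem 1). The result is global and needs no ansatz or observability assumption. For locally observable models, we get a sharp bound on the number of regimes and a criterion for the reparametrization of [1] to come from $G$ (Corollary 1).

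For models linear in the parameters, such as mass-action systems, and sufficiently many regimes, we find the exact least ambiguity of a specialization (Theorem 2). For a class of polynomial models, the identity component $G^\circ$ is generated by scalings and shears, and the only obstruction to global identifiability is the finite group $G/G^\circ$ (Theorem 3).

Several techniques are borrowed. The dimension count follows the pattern of [15] and [2, Theorem 3.1]. In those papers, the parameters are shared and the experiment is replicated; here the state is shared and the parameters are replicated. Theorem 2 uses the classical versal torsor argument [18, 19]. The weight computation in Theorem 3 is in the spirit of Demazure [16]; a similar group was computed for Gaussian graphical models in [17].

## 2. Main results

### 2.1. Preliminaries and setup

We take scalars in an algebraically closed field $\Omega$ of infinite transcendence degree over $\mathbb C$. A tuple of scalars is *generic* over a subfield (by default, $\mathbb C$) if its entries are algebraically independent over it. The *coefficients* of a rational function are those of its expression in lowest terms with monic denominator, for a fixed monomial order.

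1. A tuple $a\in\Omega^\ell$ is *admissible* if $Q(x,a,u)\ne0$, where $Q$ is the common denominator of $f$ and $g$. Put $D_a=\sum_i f_i(x,a,u)\,\partial/\partial x_i$ and $g_a=g(x,a,u)$.

2. The *IO-ideal* of a model is the ideal of differential polynomial relations between $u$ and $y$. For generic $(a_1,\dots,a_N)$, let $k_N$ be the field of definition, over $\mathbb C$, of the IO-ideal of (2). This is the field of IO-identifiable functions of $\Sigma_N$. The field $k_1$ is also that of (1), by Step 1 below.

3. A field $F$ with $\Omega\subset F\subset\Omega(x)$ is *invariant* for a model with derivation $D$ and output $g$ if $g\in F(u)$ and $DF\subset F(u)$. The smallest invariant field is the *observation field*. It is generated by the coefficients of $g$ with respect to the inputs, the coefficients of the $D$-derivatives of these, and so on.

4. Let $F_N$ be the observation field of (2) for generic regimes. It is the smallest field invariant for each $\Sigma(a_i)$. The model is *globally observable* if $F_1=\Omega(x)$, and *locally observable* if $\Omega(x)$ is algebraic over $F_1$. The latter is the condition used in [1].

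5. Let $E$ be the observation field obtained by treating $\alpha$ as additional inputs. By item 3, $E=\Omega(e)$ for a finite tuple $e$ from $\mathbb C(x)$. Let $X$ be a variety with function field $\mathbb C(e)$. Let $r\geqslant1$ be least such that $E$ is algebraic over $F_r$. For a locally observable model, $r=1$.

6. The field $E$ is invariant for every admissible $a$, because the reduced denominators of $g$ and $D_\alpha e$ divide $Q$ in $\mathbb C(x)[\alpha,u]$. We call $s(a)=(D_a|_E,\,g_a)$ the *system* defined by $a$. It is the observable part of the model. Let $\mathcal P$ be the set of all $s(a)$.

7. For generic $a$, let $K\subset\mathbb C(a)$ be generated over $\mathbb C$ by the coefficients of $D_ae$ and $g_a$ with respect to $x,u$. Let $P$ be a variety with function field $K$, and let $p=\dim P$. Put

$$K_N=\mathbb C(P^N)\subset\mathbb C(a_1,\dots,a_N),\qquad \delta_N=\operatorname{trdeg}(K_N/k_N).$$

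The IO-ideal of (2) depends only on the systems $s(a_i)$, so indeed $k_N\subset K_N$. Passing from $\mathbb C(a)$ to $K$ discards only what does not enter the observable equations. For $s,\tilde s\in\mathcal P^N$, we write $s\sim\tilde s$ if they have the same IO-ideal.

**Definition 1 (Symmetries).** An $\Omega$-automorphism $\gamma$ of $E$ acts on pairs $(D,g)$ by $\gamma(D,g)=(\gamma D\gamma^{-1},\gamma g)$, with $u$ fixed. It is a *symmetry* if $\gamma s(a)\in\mathcal P$ for all $a$ in a dense open subset of $\Omega^\ell$. We denote the set of symmetries by $G$.

Thus a symmetry is one birational change of the observable states that turns almost every member of the family into another member.

**Definition 2 (Ambiguity).** An *identifiable specialization* of $\Sigma_N$ is a tuple $\tilde a$ of admissible regimes, algebraic over $k_N$, with the same IO-ideal as the generic tuple $(a_1,\dots,a_N)$. Its *ambiguity* is $[\mathbb C(\tilde a):k_N]$. It is *globally identifiable* if the ambiguity is $1$.

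**Remark 1.** Allowing arbitrary $v$ in (2) gives no more information than switching does (cf. [8]). The functions $D_{a_{i_1}}\cdots D_{a_{i_h}}g_{a_{i_0}}$, with a constant input in each factor, are derivatives of the final output with respect to the durations of consecutive regimes. They generate $F_N$. By Step 1 below, the algebraic relations among them determine the IO-ideal.

### 2.2. Statements of the main results

**Theorem 1.** *For every model (1), the following hold.*

*(a) $G$ is a linear algebraic group defined over $\mathbb C$. It acts rationally on $X$ and $P$.*

*(b) We have $r\leqslant n$, and there is an integer $M$ with $r\leqslant M\leqslant r+\delta_r-\dim G$ such that*

$$\delta_r>\delta_{r+1}>\dots>\delta_M=\delta_{M+1}=\dots=\dim G.$$

*(c) Let $N>M$. If each of $s,\tilde s\in\mathcal P^N$ comes from a generic tuple of regimes, then $s\sim\tilde s$ if and only if $\tilde s=\gamma s$ for some $\gamma\in G$. Moreover, for the diagonal action on $P^N$,*

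$$k_N=K_N^G.$$

*In particular, if the model is locally observable and $\delta=\ell-\operatorname{trdeg}_{\mathbb C}k_1$, then (c) holds for all $N\geqslant\delta+2$.*

The bound $\delta+2$ is sharp for every $\delta\geqslant1$ (Section 4.3).

Let $d(G)$ be the supremum, over all $G$-torsors over all fields containing $\mathbb C$, of the least degree of a closed point. The group is *special* if $d(G)=1$ [18]. Connected solvable groups, $\mathrm{GL}_n$, $\mathrm{SL}_n$, $\mathrm{Sp}_{2n}$, and extensions of special groups by special groups are special.

**Theorem 2.** *Suppose that $f$ and $g$ are polynomials of degree at most one in $\alpha$ over $\mathbb C(x,u)$, and let $N>M$. Then the least ambiguity of an identifiable specialization of $\Sigma_N$ equals $d(G)$. In particular, $\Sigma_N$ has a globally identifiable specialization if and only if $G$ is special.*

Next, consider the general model of a given shape:

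$$x_i'=\sum_{w\in S_i}\alpha_{i,w}\,w\quad(1\leqslant i\leqslant n),\qquad y_j=x_j\quad(1\leqslant j\leqslant m). \tag{3}$$

Here each $S_i$ is a finite set of monomials in $x$ and $u$, and the $\alpha_{i,w}$ are independent parameters. Let $i>m$, and let $w$ be a monomial in the states other than $x_i$. We call the *shear* $x_i\mapsto x_i+\tau w$ *allowed* if, for all $j$ and all $z\in S_j$,

$$x_i\mid z\ \Longrightarrow\ zw/x_i\in S_j,\qquad\quad x_j\mid w\ \Longrightarrow\ zw/x_j\in S_i. \tag{4}$$

**Theorem 3.** *Assume in (3) that $x_i\in S_i$ for all $i$ and that $E=\Omega(x)$; the latter holds if the model is globally observable. Then:*

*(a) $G^\circ$ is generated by the scalings of $x_{m+1},\dots,x_n$ and the allowed shears, and it is special;*

*(b) every component of $G$ contains a map sending each $x_i$ to a scalar multiple of a Laurent monomial;*

*(c) for $N>M$, the least ambiguity of an identifiable specialization of $\Sigma_N$ is $[G:G^\circ]$.*

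### 2.3. On the state transformation for a single regime

Most of the reparametrizations computed in [1] are scalings. The second regime detects whether a symmetry suffices.

**Corollary 1.** *Let (1) be locally observable. It has an identifiable specialization $\widetilde\alpha$ with $s(\widetilde\alpha)=\gamma s(\alpha)$ for some $\gamma\in G$ if and only if $\delta_1=\delta_2$. In that case, one can take $\gamma\in G^\circ$.*

If the hypotheses of Theorem 3 also hold, the state transformation is then a composition of scalings and shears.

## 3. Proofs

### 3.1. Proof of Theorem 1

Automorphisms of $\Omega$ over $\mathbb C$ act on rational functions through their coefficients; we call this *conjugation*. For a tuple $z$ of rational functions in $x,u$, let $\mathbb C_z\subset\Omega$ be generated over $\mathbb C$ by its coefficients. Put

$$\dim(z/w)=\operatorname{trdeg}(\mathbb C_{z,w}/\mathbb C_w).$$

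We apply this to a system $(D,g)$ through the tuple $(De,g)$, and to an $\Omega$-embedding $\phi\colon E\to E$ through $\phi(e)$. If the conjugations fixing $w$ fix $z$, then $\mathbb C_z\subset\mathbb C_w$. If they move $z$ within a finite set, then $\dim(z/w)=0$. A conjugation preserves an ideal if and only if it fixes its field of definition pointwise.

**Step 1.** *Two models over $\Omega$ with observation fields $F,\tilde F$ have the same IO-ideal if and only if there is an $\Omega$-isomorphism $\phi\colon F\to\tilde F$ with $\phi(g)=\tilde g$ and $\phi D=\tilde D\phi$. It is unique, and $\Omega\langle u,y\rangle=F\langle u\rangle$.*

This is a form of known results [5, 7], and we include a proof. Here $u$ stands for all inputs, and angle brackets denote the differential field generated.

The field $\mathcal F=\Omega\langle u,y\rangle$ lies in $\Omega(x)\langle u\rangle$. So it is generated over $\Omega\langle u\rangle$ by finitely many derivatives of $y$. Equality of the IO-ideals gives a differential isomorphism $\Phi\colon\mathcal F\to\tilde{\mathcal F}$ over $\Omega\langle u\rangle$ with $\Phi(y)=\tilde y$.

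Let $\partial_{i,j}=\partial/\partial u_i^{(j)}$. For large $j$, this derivation kills the generators and their images, so it preserves both fields and commutes with $\Phi$. Since $[\partial_{i,j},d/dt]=\partial_{i,j-1}$ for $j\geqslant1$, the same holds for all $j$. Hence $\Phi$ maps the field $F'=\mathcal F\cap\Omega(x)$ of common constants of the $\partial_{i,j}$ onto its counterpart.

By linear disjointness of constants, $\mathcal F$ and $\Omega(x)$ are linearly disjoint over $F'$. Each $h\in\mathcal F$ satisfies a relation $Bh=A$, where $A$ and $B\neq0$ are polynomials over $\Omega(x)$ in the derivatives of $u$. It therefore satisfies such a relation over $F'$. Thus $\mathcal F=F'\langle u\rangle$, and $F'$ is invariant. Since also $\mathcal F\subset F\langle u\rangle$, we get $F'=F$, and we take $\phi=\Phi|_F$.

Conversely, $\phi$ extends to a differential isomorphism that fixes $u$ and sends $y$ to $\tilde y$. This gives equality of the ideals and uniqueness.

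**Step 2.** *A field invariant for a Zariski dense set of admissible $a$ contains $E$. Moreover, $r\leqslant n$ and $F_{r+1}=E$.*

Suppose that $h\in\Omega(x)(\alpha,u)$ takes values in a field $F\supset\Omega$ on a dense set of $\Omega$-points $(a,c)$. The linear equations $A(a,c)=h(a,c)B(a,c)$, in polynomials $A,B$ of suitably bounded degree, have coefficients in $F$. They have a nonzero solution over $\Omega(x)$, hence over $F$. So $h\in F(\alpha,u)$. Applying this to $g$ and to $D_\alpha z$ for $z\in F$ proves the first claim.

Put $F_0=\Omega$, and suppose that $F_{N+1}$ is algebraic over $F_N$. Only finitely many algebraic extensions of $F_N$ lie in $\Omega(x)$, so $F_{N+1}$ has finitely many conjugates over $\mathbb C(a_1,\dots,a_N)$. For each $a$ generic over this field, one of these conjugates is invariant for $\Sigma(a)$. Hence one conjugate is invariant for a dense set of $a$, and so contains $E$. As $E$ is stable under conjugation, $F_{N+1}=E$. The transcendence degree of $F_N$ can increase at most $n$ times, which gives the remaining claims.

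**Step 3.** *For $s\in\mathcal P$ and any $w$, we have $\dim(s/w)\leqslant p$. Equality holds if and only if $s=s(a)$ for some $a$ generic over $\mathbb C_w$.*

Let $s=s(b)$, and let $a$ be generic over $\mathbb C_w$, so that $\dim(s(a)/w)=p$. Consider the complex points $(x,u)$ at which $e$ is regular and $Q(x,b,u)\ne0$. They are Zariski dense. So the values of $s(a)$ at these points generate $\mathbb C_{s(a)}$, and likewise for $b$.

The substitution $a\mapsto b$ maps the $\mathbb C_w$-algebra generated by the first values onto the one generated by the second. The first algebra is a domain of transcendence degree $p$, which gives the inequality. In the case of equality, the map is injective. It then extends to a conjugation $\sigma$ over $\mathbb C_w$, and $s(b)=s(\sigma a)$.

We call $s\in\mathcal P^N$ *generic over* $w$ if $\dim(s/w)=Np$. By induction on $N$, all such tuples are conjugate over $\mathbb C_w$.

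**Step 4.** For an $\Omega$-embedding $\phi\colon E\to E$ and systems $s=(D,g)$, $\tilde s=(\tilde D,\tilde g)$ in $\mathcal P$, write $\phi\colon s\to\tilde s$ if $\phi(g)=\tilde g$ and $\phi D=\tilde D\phi$.

*If $\phi\colon s\to\tilde s$ and $s$ is generic over $\phi$, then $\phi\in G$. The set $G$ is a group.*

The extension $E/\phi(E)$ is finite, so a derivation of $E$ is determined by its restriction to $\phi(E)$. Hence, given $\phi$, each of $s,\tilde s$ determines the other, and

$$\mathbb C_{s,\phi}=\mathbb C_{\tilde s,\phi}. \tag{5}$$

By Step 3, $\tilde s=s(a)$ with $a$ generic over $\mathbb C_\phi$. The field $\phi(E)$ is invariant for $\Sigma(a)$ and, by conjugation, for all such $a$. Step 2 gives $\phi(E)=E$. The set $\{a:\phi s(a)\in\mathcal P\}$ is constructible over $\mathbb C_\phi$ and contains a generic point, so $\phi\in G$.

By (5), a symmetry $\gamma$ takes systems generic over $(\gamma,w)$ to systems generic over $(\gamma,w)$, for any $w$. So $G$ is closed under products and inverses.

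**Step 5.** *Proof of (a).*

Let $s\in\mathcal P^{r+1}$ be generic. By Steps 1 and 2, $e=R(u,v,y)$ for a tuple $R$ of differential rational functions over $\Omega$. Each derivative of $y$ in $R$ is a rational function of $e$ and of derivatives of the inputs. Since generic tuples are conjugate, all orders and degrees here can be bounded independently of $s$.

Given $\gamma\in G$, choose $s$ generic over $\gamma$. Then $\gamma(e)=R(u,v,\tilde y)$, where $\tilde y$ is the output of the generic tuple $\gamma s$. Substitute suitable constants for the inputs and their derivatives. This writes each entry of $\gamma(e)$ as a quotient of polynomials in $e$ of degree bounded independently of $\gamma$.

Represent $\gamma$ by the coefficients of such expressions for $\gamma$ and $\gamma^{-1}$. Defining mutually inverse automorphisms is a constructible condition on the coefficients. So is being a symmetry, because density of a fiber of a constructible set is a constructible condition. Thus $G$ is a constructible set modulo a constructible equivalence relation, with constructible multiplication, all over $\mathbb C$.

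By elimination of imaginaries and the Weil–Hrushovski theorem [20, Section 7.4], such a group is constructibly isomorphic to an algebraic group over $\mathbb C$. The field of definition of its point $\gamma$ is $\mathbb C_\gamma$. Constructible maps are generically rational in characteristic zero, so the actions on $X$ and $P$ are rational.

By Weil's regularization theorem [21], $G^\circ$ acts regularly and faithfully on a smooth variety birational to $X$. For any faithful action of a connected algebraic group on a smooth variety, the induced homomorphism to the Albanese variety has affine kernel (Nishi–Matsumura [22]). Since $\mathbb C(e)\subset\mathbb C(x)$, our variety is unirational and its Albanese variety is trivial. So $G$ is linear.

**Step 6.** *Counting dimensions.*

Let $N\geqslant r$, and let $s\in\mathcal P^N$ be generic. If $\tilde s\sim s$, then $k_N$ lies in both $\mathbb C_s$ and $\mathbb C_{\tilde s}$. By Step 3,

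$$\dim(\tilde s/s)\leqslant Np-\operatorname{trdeg}_{\mathbb C}k_N=\delta_N. \tag{6}$$

Equality holds when $\tilde s$ is a conjugate of $s$ over $k_N$ that is algebraically independent from $s$ over $k_N$.

Suppose that $\phi\colon s_i\to\tilde s_i$ for all $i\leqslant N$. Then $\phi$ maps $F_N$ onto the observation field of $\tilde s$. By Step 1, $\tilde s\sim s$, and $\phi|_{F_N}$ is determined by $s$ and $\tilde s$. Since $E/F_N$ is finite, this leaves finitely many choices for $\phi$. Together with (5) and (6), we get

$$\dim(\phi/s)=\dim(\tilde s/s)\leqslant\delta_N. \tag{7}$$

If $\gamma\in G$ satisfies $\dim(\gamma/s)=\dim G$, then $s$ is generic over $\gamma$, and (7) applies to $\tilde s=\gamma s$. Hence

$$\dim G\leqslant\delta_N. \tag{8}$$

Now let $s=(s^-,s_{N+1})\in\mathcal P^{N+1}$ be generic, and let $\tilde s\sim s$. Since $F_{N+1}=E$, Step 1 gives an embedding $\phi\colon E\to E$ with $\phi\colon s_i\to\tilde s_i$ for all $i$. Suppose that $\phi\notin G$. By Step 4, $\dim(s_{N+1}/\phi)<p$. Additivity of transcendence degree and (7) give

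$$\dim(\phi/s)=\dim(\phi/s^-)+\dim(s_{N+1}/s^-,\phi)-p\leqslant\delta_N-1. \tag{9}$$

Suppose in addition that $\tilde s$ is generic or that $G\mathcal P=\mathcal P$. Choose $\gamma\in G$ with $\dim(\gamma/s,\phi)=\dim G$. In either case $\gamma\tilde s\in\mathcal P^{N+1}$, so (9) also applies to $\gamma\phi\notin G$. The pair $(\phi,\gamma\phi)$ determines $\gamma$ on $\phi(E)$, hence up to finitely many choices. Therefore

$$\dim G=\dim(\gamma\phi/s,\phi)\leqslant\dim(\gamma\phi/s)\leqslant\delta_N-1. \tag{10}$$

**Step 7.** *Proof of (b) and (c).*

Choose $\tilde s\in\mathcal P^{N+1}$ with equality in (6). Then $\delta_{N+1}=\dim(\phi/s)$ by (7). This is at most $\dim G$ if $\phi\in G$, and at most $\delta_N-1$ otherwise. With (8), we obtain

$$\dim G\leqslant\delta_{N+1}\leqslant\max(\dim G,\ \delta_N-1)\qquad(N\geqslant r),$$

which proves (b).

If $N>M$, then $\delta_{N-1}=\dim G$. So (10), applied with $N-1$ in place of $N$, yields:

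> $(*)$ Let $N>M$, let $s\in\mathcal P^N$ be generic, and let $\tilde s\sim s$. If $\tilde s$ is generic or $G\mathcal P=\mathcal P$, then $\tilde s=\gamma s$ for a unique $\gamma\in G$.

Together with Step 1, this proves the first assertion of (c).

If $s$ is generic over $\gamma\in G$, then $\gamma s$ is a conjugate of $s$ with the same IO-ideal. Hence $k_N\subset K_N^G$.

Conversely, let $h\in K_N^G$, and let $\sigma$ be a conjugation fixing $k_N$. By $(*)$, $\sigma s=\gamma s$ for some $\gamma\in G$. Choose $\eta\in G$ with $\dim(\eta/s,\gamma)=\dim G$. Then $\sigma s$ is generic over $\eta$, and $s$ is generic over $\eta\gamma$. So

$$\sigma(h(s))=h(\sigma s)=h(\eta\gamma s)=h(s),$$

and $h\in k_N$.

Finally, for a locally observable model, $r=1$ and $\delta_1\leqslant\delta$, so $M\leqslant\delta+1$. ∎

### 3.2. Proof of Corollary 1

Put $s=s(\alpha)$ with $\alpha$ generic. By Theorem 1(b), $\delta_1=\delta_2$ if and only if $\delta_1\leqslant\dim G$. If $s=\gamma^{-1}s(\widetilde\alpha)$ with $\widetilde\alpha$ algebraic over $k_1$, this inequality holds.

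Conversely, suppose that $\delta_1=\dim G$. Take $\gamma\in G^\circ$ with $\dim(\gamma/s)=\dim G$. By (7), equality holds in (6), so $\gamma s$ is algebraically independent from $s$ over $k_1$. Write $\gamma s=s(b)$. After conjugating $b$ over $\mathbb C_{\gamma s}$, we may assume that $b$ is also independent from $s$ over $k_1$.

The condition "$b$ is admissible and $s(b)\in G^\circ s$" is constructible over $\mathbb C_s$. It therefore holds on a dense open subset of the locus of $b$ over $\overline{k_1}$. This subset contains a point $\widetilde\alpha$ with coordinates in $\overline{k_1}$. ∎

### 3.3. Proof of Theorem 2

The map $a\mapsto s(a)$ is now affine, and $\mathcal P$ is an affine space defined over $\mathbb C$. Each symmetry acts linearly on pairs $(D,g)$ and maps a dense subset of $\mathcal P$ into $\mathcal P$. Hence $G\mathcal P=\mathcal P$. The homomorphism $G\to\operatorname{Aff}(\mathcal P)$ is constructible, and so is a morphism.

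Let $V=\mathcal P^N$, and let $s\in V$ be generic. By $(*)$, the tuples equivalent to $s$ are exactly the points of $Gs$, and the stabilizer of $s$ is trivial. A generically free action restricts to a torsor $U\to B$ on a dense invariant open subset [19, Theorem 4.7]. Here $\mathbb C(B)=K_N^G=k_N$. The generic fiber $Y$ is a $G$-torsor over $k_N$ with $Y(\Omega)=Gs$.

An identifiable specialization $\tilde a$ gives a point $\tilde s\in Y(\overline{k_N})$ with $k_N\subset\mathbb C_{\tilde s}\subset\mathbb C(\tilde a)$. Conversely, an affine section of $a\mapsto s(a)$ lifts each such point to a specialization with $\mathbb C(\tilde a)=\mathbb C_{\tilde s}$. So the least ambiguity is the least degree $d$ of a closed point of $Y$. In particular, $d\leqslant d(G)$.

After shrinking $B$, a point of degree $d$ spreads out to a finite étale cover $B'\to B$ of degree $d$ with a $B$-morphism $B'\to U$. Let $Z$ be a $G$-torsor over a field $C\supset\mathbb C$. The affine group is special, so the twist of $V$ by $Z$ is an affine space over $C$. The twist of $U$ is a dense open subset of it and thus has a $C$-point.

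Such a point is an equivariant map $Z\to U_C$. It identifies $Z$ with the fiber of $U$ over a point of $B(C)$. The fiber of $B'$ over that point gives a closed point of $Z$ of degree at most $d$. Hence $d(G)\leqslant d$. ∎

**Remark 2.** In this setting, $G$ can be read off from the IO-equations. For $N>\max(M,p)$, it is the group of affine transformations of $\mathcal P$ whose diagonal action fixes generators of $k_N$. Indeed, by $(*)$, such a transformation agrees with some $\gamma\in G$ on a generic tuple, whose entries span $\mathcal P$ affinely.

### 3.4. Proof of Theorem 3

We work with complex points and write $\partial_i=\partial/\partial x_i$. Let $L$ be the span of the vector fields $w\partial_i$ with $w\in S_i$.

**Step 1: a larger group.** Replace the outputs by $y_j=c_jx_j$ with new parameters $c_j$, and let $\hat G$ be the symmetry group of the new model. By Section 3.3, $\hat G$ consists of the automorphisms of $\mathbb C(x)$ that preserve $L$ and the lines $\mathbb Cx_j$ for $j\leqslant m$. It contains the torus $T$ of all scalings. The group $G$ is its subgroup fixing $x_1,\dots,x_m$.

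Let $L_0$ be obtained from $L$ by setting the inputs to $1$. Let $W_h$ be the span of all $\xi_1\cdots\xi_{h'}x_j$ with $h'\leqslant h$, $\xi_i\in L_0$, and $j\leqslant m$. Each $W_h$ is a finite-dimensional $\hat G$-module spanned by monomials. Their union $W$ is stable under $L_0$, and it generates the field $\mathbb C(x)$ because $E=\Omega(x)$. So $\operatorname{Lie}\hat G$ acts faithfully by derivations of $\mathbb C(x)$ that preserve each $W_h$ and normalize $L$.

**Step 2: the weights.** A weight vector for $T$ in $\operatorname{Lie}\hat G$ has the form

$$\xi=x^\lambda\sum_i\nu_ix_i\partial_i,\qquad\lambda\in\mathbb Z^n,\quad \nu\in\mathbb C^n\setminus\{0\}.$$

Those with $\lambda=0$ span $\operatorname{Lie}T$. Let $\lambda\ne0$. Since $x_i\partial_i\in L$ and $[x_i\partial_i,\xi]=\lambda_i\xi$, we have $\xi\in L$. Hence each term of $\xi$ lies in $L$.

Suppose that all $\lambda_i\geqslant0$. Choose $x^\mu\in W$ with $\langle\nu,\mu\rangle\ne0$, and then $i$ with $\nu_i\mu_i\ne0$. Repeated application of $x^\lambda x_i\partial_i\in L_0$ shows that $x^{\mu+h\lambda}\in W$ for all $h\geqslant0$. But

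$$\xi\,x^{\mu+h\lambda}=\langle\nu,\mu+h\lambda\rangle\,x^{\mu+(h+1)\lambda},$$

and the coefficient is nonzero for all large $h$. So some element of $W$ lies in no finite-dimensional $\xi$-stable space, a contradiction.

Thus $\lambda_i<0$ for some $i$. As $\xi$ is polynomial, it is a multiple of $w\partial_i$, where $w$ is a monomial in the other states. Also $i>m$, since $\xi x_i\notin\mathbb Cx_i$. The formula

$$[w\partial_i,z\partial_j]=w\,\partial_i(z)\,\partial_j-z\,\partial_j(w)\,\partial_i$$

shows that $w\partial_i$ normalizes $L$ exactly when (4) holds. In that case, the shear $\exp(\tau w\partial_i)$ preserves $L$ and lies in $G$. This gives the stated generators of $G^\circ$.

**Step 3: the structure of $G$.** Choose a Levi subgroup of $\hat G^\circ$ containing $T$. Its roots come in pairs $\pm\lambda$, so by Step 2 its root vectors are of the form $x_j\partial_i$ with $i,j>m$. It is therefore $\mathbb G_m^m\times H$, where $\mathbb G_m^m$ scales the measured states and $H$ is a product of general linear groups acting on blocks of the other states.

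The unipotent radical $R$ of $\hat G^\circ$ fixes $x_1,\dots,x_m$. Hence $G^\circ=R\rtimes H$, which is special. This proves (a).

By Step 2, $T$ is a maximal torus of $\hat G^\circ=TG^\circ$. Maximal tori are conjugate, so each component of $G$ contains an element normalizing $T$. Such an element permutes the eigenvectors of $T$ in $\mathbb C(x)$, which are the multiples of Laurent monomials. This proves (b).

The torsor $Y$ of Section 3.3 is irreducible over $k_N$. So $Y/G^\circ$ is the spectrum of a field of degree $[G:G^\circ]$, and every closed point of $Y$ has at least this degree. The $G^\circ$-torsor $Y\to Y/G^\circ$ has a section by (a), so this degree is attained. This proves (c). ∎

## 4. Examples

We first revisit two models from [1]. We then show that the bound in Theorem 1 is sharp, that connected groups can obstruct global identifiability, and that all linear algebraic groups occur.

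### 4.1. Lotka–Volterra: the non-identifiability survives

Consider the model from [1, Section 4.4]:

$$x_1'=ax_1-bx_1x_2,\qquad x_2'=-cx_2+dx_1x_2,\qquad y=x_1.$$

A symmetry fixes $x_1$ and preserves the span of $x_1$ and $x_1x_2$. So it sends $x_2$ to $\lambda x_2+\mu$, and the second equation forces $\mu=0$. Thus $G=\mathbb G_m$. As $\delta_1=1$, we have $M=1$. For $N\geqslant2$,

$$k_N=\mathbb C(a_i,\ c_i,\ d_i,\ b_i/b_1:\ 1\leqslant i\leqslant N).$$

One may set $b=1$ in one regime, and its values in all other regimes are then identifiable.

### 4.2. Chemical reaction network: the non-identifiability disappears

In the network of [1, Section 4.5], write $\kappa_1,\kappa_2$ for the rate constants and $y$ for the measured concentration. The quantities

$$z_1=y+A_{UX}+A_{XU}+2A_{XX},\qquad z_2=A_{UX}+A_{XU}+2A_{UU}-y$$

are conserved, and

$$y'=-\kappa_1y^2-(\kappa_1z_2+\kappa_2)y+\kappa_2z_1.$$

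Here $F_1=E=\Omega(y,z_1,z_2)$. In [1], the non-identifiable constant $\kappa_2$ is set to $1$ by a non-scaling transformation.

An isomorphism between equivalent generic tuples fixes $y$ and preserves the field $\Omega(z_1,z_2)$ of first integrals. Comparing coefficients of $y$ shows that it is $z_1\mapsto\lambda z_1$, $z_2\mapsto z_2+\tau$, with

$$\tau\kappa_1=(\lambda-1)\kappa_2\quad\text{in every regime.}$$

One regime leaves a line of solutions. Two generic regimes force $\lambda=1$ and $\tau=0$. So $G$ is trivial, and all rate constants of $\Sigma_2$ are globally IO-identifiable.

### 4.3. The bound $\delta+2$ is sharp

For $\delta\geqslant1$, consider the globally observable model

$$x_0'=\dots=x_\delta'=0,\qquad y_j=x_j+\alpha_j\ \ (1\leqslant j\leqslant\delta),\qquad y_0=x_0+\sum_{j=1}^{\delta}\alpha_j^3.$$

All isomorphisms are translations. No nonzero translation preserves the graph of $\sum\alpha_j^3$, so $G$ is trivial. The field $k_N$ is generated by the entries of $b_i=a_i-a_1$ and by

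$$\sum_j\left(b_{ij}a_{1j}^2+b_{ij}^2a_{1j}\right),\qquad 2\leqslant i\leqslant N.$$

In particular, $k_1=\mathbb C$. For $N=\delta+1$, these are $\delta$ quadratic polynomials in $a_1$ whose leading forms have no common nonzero root. Hence $[K_N:k_N]=2^\delta$. So $\delta+1$ regimes are needed for local identifiability and $\delta+2$ for global identifiability.

### 4.4. Quadratic output: an obstruction from a connected group

Let $x'=Ax$ and $y=q(x)$, where the entries of the $n\times n$ matrix $A$ and the coefficients of the quadratic form $q$ are the parameters. The field $E$ is generated by the quadratic monomials. Symmetries are the linear automorphisms of the Veronese cone, so $G=\mathrm{GL}_n/\{\pm1\}$.

A $G$-torsor has a Brauer class of order at most $2$. By Hilbert's Theorem 90, the torsor is trivial exactly when this class is. The classes that occur are those of central simple algebras of degree $n$ and exponent at most $2$, because the obstruction to lifting a $\mathrm{PGL}_n$-torsor to $G$ is twice its Brauer class.

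The least degree of a splitting field is the index, which is a power of $2$ dividing $n$. Tensor products of generic quaternion algebras attain every such power. By Theorem 2, for $N>M$, the least ambiguity is the largest power of $2$ dividing $n$. A globally identifiable specialization thus exists exactly when $n$ is odd.

### 4.5. Every linear algebraic group occurs

Let $H\subset\mathrm{GL}_d$ be a closed subgroup. Let $J$ be the space of polynomials of degree at most $h$ vanishing on $H$, with $h$ so large that $J$ defines $H$ in $\mathrm{GL}_d$. Take a $d\times d$ matrix $Z$ of states, and consider

$$Z'=AZ,\qquad Y=CZ,\qquad y=q(Z),$$

with outputs $Y,y$ and parameters $A$, $C$, and $q\in J$. This model is globally observable and linear in its parameters. The output $Y$ forces a symmetry to have the form $Z\mapsto BZ$. Such a map preserves $J$ if and only if $B\in H$. Hence $G\cong H$.

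## 5. Conclusions

When all parameters are switched among sufficiently many generic values, the non-identifiability of the observable part of a rational model is exactly that caused by a linear algebraic group. For models linear in the parameters, this group also determines how close to global identifiability a specialization can come.

Our theorems do not cover experiments in which some unknown parameters must keep the same value in all regimes, or in which the switching signal is hidden. They also do not address positivity constraints on the specialized parameters.
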